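# Causal independence beyond induced width: a classification of approximate inference from few observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact algorithms that exploit causal independence (CI) remain exponential in a width parameter of the network. We determine when CI removes this dependence for the task of approximating, within small relative error, the probability of a bounded number of observations. The networks have arbitrary topology and a fixed finite domain. All nodes use one commutative, associative operator with an identity. Each cause contributes through a random map from a fixed repertoire that includes transmission and inhibition.

We give a fully polynomial randomized approximation scheme (FPRAS) whenever the operator is a group of prime-power order and the repertoire is *triangular*, a condition met by all affine maps and some nonlinear ones. Under the randomized exponential time hypothesis, every other model is intractable with two observations. In particular, XOR is then the only tractable operator when the contribution tables are unrestricted.

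For standard noisy gates, which only transmit or inhibit, we also classify the observed values. The answer is governed by arc-consistency. Values that prune nothing form a group, and they admit an FPRAS when its order is one or a prime power. Every other case is hard under a standard assumption.

## 1 Introduction

The cost of exact inference in a Bayesian network is usually governed by its induced width. *Causal independence* [12, 19] lowers this cost by describing each family through separate contributions, combined by a commutative and associative operator. Rish and Dechter [18] asked how large the saving can be. They showed that the effective width sometimes falls to that of the unmoralized graph. They also used arc-consistency to extend *Quickscore* [11] from two-layer to arbitrary noisy-OR networks. On deep, densely connected networks these algorithms are still exponential. Forward sampling does not depend on the width, but it fails on very unlikely evidence, and approximation in general networks is NP-hard [7].

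This paper asks which forms of causal independence make the graph irrelevant. We fix a finite operator with an identity, and a repertoire of contribution maps that includes transmission and inhibition. The graph and the probabilities are arbitrary. The task is to estimate the probability of $k$ observations within relative error, where $k$ is fixed.

Our first result classifies all such models (Theorem 2). If the operator is a group of prime-power order and the repertoire is triangular, the task has an FPRAS. Otherwise two observations are already intractable, assuming the randomized exponential time hypothesis. For example, every noisy-XOR network is tractable, whatever its tables. So are networks that add modulo 4 and may square their inputs. Addition modulo 3 with squaring is NP-hard, and addition modulo 6 is intractable with inhibition alone.

Operators such as OR are not groups, and for them the answer depends on what is observed. Our second result classifies every set of observable values, for every operator, when edges only transmit or inhibit (Theorem 3). It reverses the role of evidence propagation in [18]. There, an observation helps when arc-consistency can use it to shrink domains. Here, each such value is NP-hard or #BIS-hard on its own. The values that shrink nothing form a group, and they are tractable when its order is one or a prime power. For noisy-MAX we also settle arbitrary repertoires (Theorem 4).

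The closest earlier algorithms concern noisy-OR. One positive finding amounts to two-terminal reliability in an acyclic graph, which has an FPRAS [2, 3, 10], recently extended to general graphs [9]. One negative finding is #BIS-hard [10]. These two cases are therefore not new. The algorithms rely on the fact that a transmitting path explains the finding whatever else happens, and this fails once contributions can cancel. A related deterministic problem is satisfiability of circuits over a finite algebra [13, 14], where nilpotence and prime powers also play a role. The boundary is different there: circuits over OR or over addition modulo 6 are easy.

Several ideas are borrowed. Our sampling step combines representative sets [5] with the spanning-set approach to code sparsification [16], and its analysis uses a martingale of predictions, as in [9]. Lemma 1 is the classical group-algebra argument of [17]. Proposition 3 is a form of the known degree bound for nilpotent algebras of prime-power order [1]. The lower bounds adapt secluded paths [6], the conjunctions of [14], and the composite-modulus polynomials of [4]. The last adaptation needs a new construction, because independent edges cannot share their noise.

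The paper is organized as follows. Sections 2 and 3 give the definitions, and Section 4 sorts the observed values by arc-consistency. Section 5 presents the algorithm and Section 6 identifies networks to which it applies. Section 7 proves the lower bounds, Section 8 assembles the classification, and Section 9 concludes. Three longer proofs appear in the Appendix.

## 2 Definitions and preliminaries

A network has $N\ge 2$ nodes, a domain of size $d\ge2$, and rational probabilities. Its description has length $\ell$. The *evidence* $e$ assigns values to $k$ nodes.

An *FPRAS* takes $\varepsilon>0$ and runs in time polynomial in $\ell$ and $1/\varepsilon$. With probability at least $3/4$ it returns a number within $(1\pm\varepsilon)P(e)$. Posterior probabilities are ratios of such numbers, and $P(e)$ is a product of $k$ posteriors. So, when all values may be observed, this task is equivalent to belief updating with relative error and bounded evidence.

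We use three kinds of hardness.

1. A task is *NP-hard* if approximating $P(e)$ within a factor of two is NP-hard.
2. The *randomized exponential time hypothesis* (rETH) says that no bounded-error algorithm decides 3SAT with $m$ clauses in time $2^{o(m)}$ [15]. It implies that NP-hard tasks have no FPRAS.
3. *Unreliability* is the probability that a directed acyclic graph with independently failing edges has no surviving path from a given source to a given sink. An FPRAS for it would give one for #BIS, the problem of counting independent sets in bipartite graphs [10, Theorem 2]. It is conjectured that none exists [8].

Fix a prime $p$ and a finite set $S$. A function $F:S^N\to\mathbb F_p$ has *degree at most $D$* if it is a linear combination of indicators $[s_I=a]$, where $|I|\le D$ and $a\in S^I$. The degree of a product is at most the sum of the degrees. A function $u$ from $S^N$ to any finite set is *$D$-bounded* if the indicator of each of its values has degree at most $D$. Any function of a $D$-bounded and a $D'$-bounded function is $(D+D')$-bounded.

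**Lemma 1: [sums]** *Let $A$ be a finite abelian $p$-group. If $u_1,\dots,u_m:S^N\to A$ are $D$-bounded, then their sum is $(|A|-1)D$-bounded.*

**Proof:** In the group algebra $\mathbb F_p[A]$, write $X^g$ for the basis element of $g$. The elements $X^g-1$ span an ideal $J$ of dimension $|A|-1$. Each is nilpotent, since $(X^g-1)^{|A|}=X^{|A|g}-1=0$. Hence $J$ is nilpotent. Its powers decrease strictly until they vanish, so $J^{|A|}=0$. Therefore
$$X^{u_1+\dots+u_m}=\prod_{i}\bigl(1+(X^{u_i}-1)\bigr)=\sum_{|B|<|A|}\ \prod_{i\in B}(X^{u_i}-1).$$
The coefficient of $X^g$ on the left is $[\sum_i u_i=g]$. On the right it is a sum of functions, each depending on fewer than $|A|$ of the $u_i$. $\Box$

## 3 Causal independence

We write the operator as $+$ and its identity as $0$. The domain $M$ is thus a finite commutative monoid.

**Definition 1:** A *CI model* is a pair $(M,\Phi)$, where the *repertoire* $\Phi$ is a set of maps $M\to M$ that contains the identity map and the zero map. A network in this model is a directed acyclic graph with a distribution on $M$ at each node and a distribution on $\Phi$ at each edge. All *leaks* $\xi_v$ and edge maps $\varphi_{uv}$ are drawn independently, and
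$$x_v=\xi_v+\sum_{u\in pa(v)}\varphi_{uv}(x_u).$$

The value $\varphi_{uv}(x_u)$ is the hidden contribution of [18]. Every contribution table comes from a random map, so taking all maps as $\Phi$ imposes no restriction on the tables. The model is fixed, and constants in our bounds may depend on it.

An edge *transmits* if its map is the identity, and is *inhibited* if its map is zero. A network is *basic* if these are the only possibilities. Basic networks belong to every model on $M$. An edge that always transmits is *sure*, and one that transmits or is inhibited at random is a *switch*.

**Example 1:** Basic networks over $(\{0,1\},\vee)$ are the noisy-OR networks. Other operators on $\{0,\dots,d-1\}$ are MAX, the saturating sum $\min(x+x',d-1)$, and addition modulo $d$.

**Definition 2:** A map is *affine* if it has the form $c+\alpha(x)$, where $\alpha(0)=0$ and $\alpha(x+x')=\alpha(x)+\alpha(x')$.

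If $M$ is a group, $\Phi$ is *triangular* if there are subgroups $0=G_0<G_1<\dots<G_r=M$ with the following property. For all $\varphi\in\Phi$, $j\ge1$ and $g\in G_j$, the difference $\varphi(x+g)-\varphi(x)$ lies in $G_j$ for every $x$, and its class modulo $G_{j-1}$ does not depend on $x$.

**Example 2:** Affine repertoires on a group are triangular with $r=1$. Adding the squaring map to the basic repertoire on $\mathbb Z_4$ gives a triangular repertoire, with $G_1=\{0,2\}$. On $\mathbb Z_3$ it does not, since there is no intermediate subgroup and squaring is not affine.

## 4 Evidence propagation

Observing the value $y$ at a node with two contributions imposes the constraint $u+v=y$. Arc-consistency reduces the domain of $u$ to
$$\mathrm{Dom}(y)=\{u: u+v=y\text{ for some }v\in M\}.$$

**Definition 3:** The value $y$ is *slack* if $\mathrm{Dom}(y)=M$, and *forcing* if $|\mathrm{Dom}(y)|=1$. The set of slack values is denoted by $K$.

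Since $0,y\in \mathrm{Dom}(y)$, only $0$ can be forcing. It is forcing exactly when a sum vanishes only if all its summands do.

**Example 3:** For OR, the value 1 is slack and 0 is forcing. For MAX and the saturating sum, $K=\{d-1\}$, the value 0 is forcing, and the remaining values are neither. In a group every value is slack.

The set $K$ is the minimal ideal of $M$. We need the following standard facts.

**Proposition 1:** *$K$ is a nonempty group under $+$, and $K+M\subseteq K$. Moreover, $M$ is a group if and only if $0\in K$.*

**Proof:** The sum of all elements of $M$ is slack. If $y$ is slack, so is $y+z$ for every $z$. Given $y,y'\in K$, choose $v$ with $(y+y)+v=y'$. Then $y+v\in K$ solves $y+z=y'$. A nonempty commutative semigroup in which all such equations are solvable is a group. Finally, $0\in K$ says that every element of $M$ has an inverse. $\Box$

We denote the identity of $K$ by $0_K$. It differs from $0$ unless $M$ is a group.

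## 5 Sampling with representative states

Generate the network one random choice at a time. The *state* is a vector $s\in M^N$ of partial sums, initially zero. Visit the nodes in topological order. At node $v$, one step adds $\xi_v$ to $s_v$, and one step for each parent $u$ adds $\varphi_{uv}(s_u)$. After all $T\le N^2$ steps the state is $x$. Each step has at most $b=d^d$ outcomes, and their probabilities do not depend on the state.

A *future* $\omega$ at time $t$ specifies the outcomes of all later steps. Let $A_{t,\omega}\subseteq M^N$ be the set of states that $\omega$ carries to a final state consistent with $e$. A *term* is a function $M^N\to M$ built from coordinates and constants by $+$ and maps in $\Phi$. For fixed $\omega$, each final value is a term in the current state.

**Example 4:** In a noisy-XOR network with one observation, the observed node is an affine function of $s$ once $\omega$ is fixed. If $s,s',s''$ all lie outside $A_{t,\omega}$, so does $s+s'+s''$. Thus a state that is the sum of three more probable states is never the only explanation of the evidence, and we can afford to sample it less often.

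**Definition 4:** The evidence is *$D$-separable over $\mathbb F_p$* if, for every $t$, $\omega$ and $s\in A_{t,\omega}$, some function of degree at most $D$ is nonzero at $s$ and vanishes outside $A_{t,\omega}$.

Let $\psi(s)$ be the vector over $\mathbb F_p$ of all indicators $[s_I=a]$ with $|I|\le D$. It is nonzero and has length at most $R=(Nd+1)^D$. A function of degree at most $D$ is a linear function of $\psi(s)$. Separability therefore gives
$$\text{if } s\in A_{t,\omega}\text{ and }\psi(s)\in\operatorname{span}\{\psi(s^1),\dots,\psi(s^m)\},\text{ then some } s^i\in A_{t,\omega}.\tag{1}$$

Algorithm *ci-span-bel* (Figure 1) maintains a list of weighted states. It never constructs the separating functions.

```
Algorithm ci-span-bel

Input: a network, evidence e, the parameters p and D, and ε.
Output: a weighted list of final states, and an estimate Z of P(e).
1. L ← ⌈20T/ε²⌉. Start with the zero state, of weight 1.
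2. For t = 1 to T:
   2.1. /* expand */ Replace each item by its successors under
        step t, multiplying its weight by their probabilities.
   2.2. /* layer */ Sort the items by decreasing weight.
        For j = 1, 2, ..., until every item is placed, scan the
        unplaced items in order. Put an item in layer j if its
        vector ψ is outside the span of those already in layer j.
   2.3. /* thin */ Keep each item of layer j independently with
        probability 1/⌈j/L⌉, and multiply its weight by ⌈j/L⌉.
3. Return the list, and the total weight Z of the items
   consistent with e.
```

Figure 1: Algorithm ci-span-bel

### 5.1 Complexity analysis

For an efficiently testable event $\mathcal E$ on $x$, let $Z^{\mathcal E}$ be the final weight consistent with both $e$ and $\mathcal E$.

**Theorem 1:** *Suppose that $e$ is $D$-separable over $\mathbb F_p$ and $0<\varepsilon\le1/2$. Algorithm ci-span-bel can be run in time polynomial in $\ell$, $R$ and $1/\varepsilon$. For each fixed $\mathcal E$, with probability at least $3/4$,*
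$$|Z-P(e)|\le\varepsilon P(e)\quad\text{and, if }P(e)>0,\quad |Z^{\mathcal E}/Z-P(\mathcal E\mid e)|\le4\varepsilon .$$

**Proof:** Let $h_t(s)=P_\omega(s\in A_{t,\omega})$. Let $Z_t=\sum w\,h_t(s)$, summed over the items $(s,w)$ left after step $t$. Then $Z_0=P(e)$ and $Z_T=Z$. Expansion preserves this sum exactly, and thinning preserves it in expectation. So $Z_t$ is a martingale.

Consider an item $(s,w)$ in layer $j$ at step $t$, and a future with $s\in A_{t,\omega}$. The item was passed over in each earlier layer. Hence, in each such layer, $\psi(s)$ is spanned by items of weight at least $w$. By (1), one of them is in $A_{t,\omega}$. Counting the item itself, we obtain
$$j\,w\,[s\in A_{t,\omega}]\le\sum_{(s',w')}w'\,[s'\in A_{t,\omega}],$$
where the sum is over the expanded list. Averaging over $\omega$ gives $j\,w\,h_t(s)\le Z_{t-1}$. Conditional on the previous steps, therefore,
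$$\operatorname{Var}Z_t=\sum(\lceil j/L\rceil-1)\,w^2h_t(s)^2\le\frac{Z_{t-1}}{L}\sum w\,h_t(s)=\frac{Z_{t-1}^2}{L}.\tag{2}$$
It follows that $\mathbb E Z_t^2\le(1+1/L)^tP(e)^2$.

Define $Z^{\mathcal E}_t$ in the same way, using the probability of reaching both $e$ and $\mathcal E$. That probability is at most $h_t$, so $Z^{\mathcal E}_t$ is a martingale whose conditional variance also obeys (2). Summing over the steps, both $Z$ and $Z^{\mathcal E}$ have variance at most
$$\bigl((1+1/L)^T-1\bigr)P(e)^2\le\varepsilon^2P(e)^2/10.$$
By Chebyshev's inequality, with probability at least $0.8$ both are within $\varepsilon P(e)$ of their means. Their ratio then has error at most $2\varepsilon/(1-\varepsilon)\le4\varepsilon$.

Each layer has at most $R$ items, and there are at most $b^T$ layers. The expected number of survivors of a step is thus at most
$$\sum_{j\le b^T}R/\lceil j/L\rceil\le RL(1+T\ln b).$$
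Abort if the survivors ever number more than $100T$ times this bound. By Markov's inequality, this happens with probability at most $0.01$. Layering is Gaussian elimination, and the weights have polynomial bit length. The random choices can be made from polynomially many fair bits with a further failure probability of $0.01$. $\Box$

The query $\mathcal E$ is unrestricted. In particular, further evidence $e'$ of any kind and size can be included at an additional cost polynomial in $1/P(e'\mid e)$.

## 6 Tractable networks

We now give two sources of separability. In both, $D$ is independent of the graph. It suffices to treat one observation, since the separating functions of several observations can be multiplied.

**Proposition 2: [slack evidence]** *Suppose that all maps in $\Phi$ are affine, all observed values are slack, and $|K|$ is a power of $p$, possibly 1. Then $e$ is $k(d-1)$-separable over $\mathbb F_p$.*

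**Proof:** Fix a future and an observed value $y\in K$. Since the maps are affine and $+$ is commutative, the observed node has the form
$$x(s)=c+\sum_v\alpha_v(s_v).$$
Suppose that $x(s)=y$. Choose a minimal set $I$ with $c+\sum_{v\in I}\alpha_v(s_v)\in K$, and add its terms to $c$ one at a time. By minimality, all partial sums except the last are outside $K$. They are also distinct, since the terms between two equal partial sums could be deleted. Hence $|I|\le d-|K|$.

Define
$$F(s')=[s'_I=s_I]\cdot[x(s')+0_K=y].$$
Then $F(s)=1$. If $F(s')\ne0$, the first factor and Proposition 1 give $x(s')\in K$, and the second then gives $x(s')=y$. Finally,
$$x(s')+0_K=(c+0_K)+\sum_v\bigl(\alpha_v(s'_v)+0_K\bigr)$$
is a sum of 1-bounded functions in the $p$-group $K$. By Lemma 1, $F$ has degree at most $(d-|K|)+(|K|-1)=d-1$. $\Box$

Nonlinear maps can raise the degree each time they are applied. Triangularity keeps it bounded at any depth.

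**Proposition 3: [triangular repertoires]** *If $M$ is a $p$-group and $\Phi$ is triangular, every term is $d^2$-bounded. Consequently, any evidence on $k$ nodes is $kd^2$-separable over $\mathbb F_p$.*

The proof is given in the Appendix.

## 7 Intractable networks

In the constructions below, edges are sure unless stated otherwise. Leaks are $0$ unless stated otherwise.

### 7.1 Values that prune

**Proposition 4:** *In basic networks, each of the following is NP-hard:*

1. *one observation of a value $y$ that is neither slack nor forcing;*
2. *one observation of a slack value $y$ and one of $0$, when $M$ is not a group.*

**Proof:** Take a graph with $n$ vertices and edges $f_1,\dots,f_m$, whose minimum vertex cover has size $\tau$. Put $\delta=2^{-n-2m-3}$. In each case we build a network with
$$4^{-m}\delta^\tau\le P(e)\le2^n\delta^\tau.\tag{3}$$
The intervals for consecutive values of $\tau$ are separated by a factor of 8, so an approximation within a factor of two determines $\tau$.

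Create nodes $v_0,\dots,v_m$, a node $c_u$ for each vertex $u$, and a node $w_{iu}$ for each endpoint $u$ of $f_i$. Add the sure edges $v_{i-1}\to w_{iu}$ and $c_u\to w_{iu}$. Add switches $w_{iu}\to v_i$ that transmit with probability $1/2$.

*Case 1.* Write $y=a+a'$ with $a'\ne y$. If $y\ne0$, take $a'=0$. If $y=0$, such a pair exists because $0$ is not forcing. Give $v_0$ the leak $a$ and $v_m$ the leak $a'$. Give $c_u$ the leak $0$ with probability $\delta$, in which case we call $u$ *clean*, and the leak $0_K$ otherwise. Observe $v_m=y$.

If both switches of some $f_i$ are inhibited, the value of $v_m$ is $a'$ or lies in $K$. Either way it differs from $y$. So the evidence requires a transmitting switch for every $f_i$. The corresponding vertex must be clean, since otherwise $0_K$ reaches $v_m$ and puts its value in $K$. The clean vertices therefore form a cover, which gives the upper bound in (3).

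Conversely, suppose that a minimum cover is clean and that exactly one prescribed switch of each $f_i$ transmits, at an endpoint in the cover. Then $v_m=a+a'=y$. This gives the lower bound.

*Case 2.* Reverse all edges, and let the only nonzero leak be $y$ at $v_m$. Add a node $t$ and switches $c_u\to t$, each inhibited with probability $\delta$. Call $u$ clean if this switch is inhibited. Observe $v_0=y$ and $t=0$.

All values lie in $K\cup\{0\}$, and $0\notin K$. The first observation requires a transmitting switch for every $f_i$. The second then requires the corresponding vertices to be clean. The outcomes described in Case 1 again satisfy the evidence, so (3) holds. $\Box$

**Proposition 5: [forcing evidence]** *Suppose that $0$ is forcing. Computing $P(e)$ in basic networks, with all observed values equal to $0$, is equivalent to computing unreliability. The reductions preserve the probability exactly, and one observation suffices.*

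**Proof:** A node has value $0$ exactly when no nonzero leak reaches it along transmitting edges. Add a source, joined to each $v$ by an edge that survives with probability $P(\xi_v\ne0)$. Add a sink with sure edges from the observed nodes. The unreliability of this graph is $P(e)$. Conversely, given an unreliability instance, put a fixed nonzero leak at the source and observe $0$ at the sink. $\Box$

### 7.2 Slack values

We can confine a basic network to the group $K$ by giving every node a leak in $K$, by default $0_K$. An inhibited edge then acts as the identity of $K$. Parallel two-edge paths compute integer multiples, so sure edges compute any integer linear combination of node values. An observation of $h\in K$ can be replaced by an observation of any chosen $y\in K$, at a new child with leak $y-h$.

The next two reductions use the following fact.

**Lemma 2:** *Suppose that the only randomness consists of $q_0$ switches, each transmitting with probability $\delta=2^{-q_0-4}$. Suppose also that $e$ requires at least $B$ transmitting switches. Then an approximation of $P(e)$ within a factor of two decides whether $e$ is possible with exactly $B$.*

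**Proof:** If it is possible, $P(e)\ge\delta^B(1-\delta)^{q_0}\ge\delta^B/2$. Otherwise $P(e)\le2^{q_0}\delta^{B+1}=\delta^B/16$. $\Box$

Suppose that $K$ has elements of two different prime orders. Then a switch can carry two signals at once, one for each prime. We use one signal to compute and the other to check that many separate switches encode the same Boolean value.

**Proposition 6: [two primes]** *Suppose that two distinct primes divide $|K|$, and fix $y\in K$. Under rETH, no algorithm running in time*
$$\ell^{\,o(\log\ell/(\log\log\ell)^2)}$$
*approximates $P(e)$ within a factor of two for basic networks with two observations of $y$.*

See the Appendix for the proof.

Quickscore is exponential only in the number of positive findings. In contrast, the exponent of $N$ in our algorithm grows with $k$. This is unavoidable in general.

**Proposition 7:** *Let $|K|\ge3$ and $y\in K$. Suppose that basic networks with $k$ observations of $y$ admit an approximation within a factor of two in time $f(k)\,\mathrm{poly}(\ell)$. Then the $\kappa$-clique problem has a randomized algorithm running in time $f'(\kappa)$ times a polynomial.*

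**Proof:** Work in $K$, and choose $a,a'$ so that $a$, $a'$ and $a+a'$ all differ from $0_K$. We identify a switch with the indicator that it transmits.

For each $i\le\kappa$ and vertex $u$, feed $a$ to a switch $\eta_{iu}$ and $a'$ to a switch $\zeta_{iu}$. For $i,j\le\kappa$, feed $\eta_{iu}a+\zeta_{jv}a'$ to a switch $\theta_{ijuv}$. Here $(u,v)$ ranges over adjacent pairs if $i\ne j$, and over equal pairs if $i=j$. Observe, for all $i$ and $j$,
$$\sum_u\eta_{iu}a=a,\qquad\sum_u\zeta_{iu}a'=a',\qquad\sum_{u,v}\theta_{ijuv}(\eta_{iu}a+\zeta_{jv}a')=a+a'.$$
Each of these $k=\kappa^2+2\kappa$ observations requires a transmitting switch of its own. With exactly one each, the first two families select vertices $u_i$ and $v_i$. The third can be satisfied exactly when $u_i=v_i$ for all $i$, and $u_i$ is adjacent to $v_j$ for $i\ne j$. Apply Lemma 2. $\Box$

The remaining obstacle comes from the repertoire.

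**Proposition 8: [non-triangular repertoires]** *If $M$ is a group and $\Phi$ is not triangular, deciding whether $P(e)>0$ is NP-hard with one observation.*

The proof is in the Appendix.

## 8 The classification

We first allow all values to be observed.

**Theorem 2: [all models]** *Let $(M,\Phi)$ be a CI model.*

1. *If $M$ is a group of prime-power order and $\Phi$ is triangular, then $P(e)$ has a randomized approximation scheme running in time $N^{O(k)}\mathrm{poly}(\ell,1/\varepsilon)$ on all networks.*
2. *If $M$ is not a group, or is a group on which $\Phi$ is not triangular, the task is NP-hard with at most two observations.*
3. *If $M$ is a group whose order is not a prime power, then under rETH two observations admit no FPRAS.*

*Thus, under rETH, an FPRAS exists for every fixed $k$ exactly in case 1.*

**Proof:** Part 1 follows from Theorem 1 and Proposition 3. Part 2 follows from Propositions 4(2) and 8. Part 3 is Proposition 6. $\Box$

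**Corollary 1:** *With unrestricted contribution tables, XOR has an FPRAS for every fixed $k$. Every other finite commutative monoid with at least two elements is NP-hard with at most two observations.*

**Proof:** Every map on $\mathbb Z_2$ is affine. Conversely, suppose that the set of all maps on a group is triangular. For a nonzero $g\in G_1$, the difference $\varphi(g)-\varphi(0)$ can be any element. Hence $G_1=M$, and all maps are affine. The nonempty fibers of an affine map have equal size. A map that is nonzero at just one point has fibers of sizes $1$ and $d-1$, so $d=2$. Apply Theorem 2. $\Box$

Next we restrict the values that may be observed.

**Theorem 3: [all values]** *Consider basic networks over $M$ whose observed values lie in a nonempty set $Y\subseteq M$. Exactly one of the following cases applies.*

1. *$Y\subseteq K$, and $|K|$ is 1 or a prime power. There is a randomized approximation scheme running in time $N^{O(k)}\mathrm{poly}(\ell,1/\varepsilon)$. It also handles arbitrary affine contributions.*
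2. *$Y\subseteq K$, and two distinct primes divide $|K|$. Under rETH, two observations admit no FPRAS.*
3. *$Y=\{0\}$, and $0$ is forcing. The task is equivalent to unreliability, and is #BIS-hard with one observation.*
4. *None of the above holds. The task is NP-hard with at most two observations.*

**Proof:** Case 1 follows from Theorem 1 and Proposition 2. Cases 2 and 3 are Propositions 6 and 5. In case 4, either $Y$ contains a value that is neither slack nor forcing, or it contains both the forcing value and a slack value. Proposition 4 covers both possibilities. $\Box$

### 8.1 Noisy-MAX networks

Let $M=\{0,\dots,d-1\}$ with the operator MAX, and write $\top=d-1$. By Theorem 3, every value other than $\top$ is hard in every repertoire. It remains to decide which repertoires make $\top$ tractable. Let $\mathcal U$ be the family of sets $f^{-1}(\top)$, where $f$ ranges over all compositions of maps in $\Phi$.

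**Theorem 4:** *If every set in $\mathcal U$ is upward closed, evidence consisting of $k$ observations of $\top$ has an FPRAS for every fixed $k$. Otherwise, one such observation is #BIS-hard.*

**Proof:** Suppose that the sets are upward closed. We claim that, for every term $x$ and $U\in\mathcal U$, the event $x(s)\in U$ is a union of events that each depend on at most one coordinate. This is clear for coordinates and constants. It is preserved by MAX, since $\max(x,x')\in U$ exactly when $x\in U$ or $x'\in U$. It is preserved by $\varphi\in\Phi$, since $\varphi^{-1}(U)\in\mathcal U$. Taking $U=\{\top\}$ shows that the evidence is $k$-separable over $\mathbb F_2$. Theorem 1 applies.

Otherwise, there are $a<a'$ and a composition $f$ with $f(a)=\top\ne f(a')$. In an unreliability instance, give the source the leak $a'$ and the sink the leak $a$. Apply $f$ to the sink along a chain of new nodes. The last node equals $\top$ exactly when no path survives. $\Box$

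In particular, the first case holds whenever all contribution maps are monotone.

## 9 Conclusion

We have determined, under rETH, which finite CI models allow relative-error inference from a bounded number of observations on every graph. They are the groups of prime-power order with triangular repertoires. For basic networks over any operator, the tractability of an observed value is decided by what arc-consistency does with it and by the order of the group of slack values. One algorithm covers all the tractable cases.

The polynomials in our time bounds are large, and we have not evaluated the algorithm experimentally. Three questions remain open. Proposition 6 uses two observations, and we do not know whether one observation in $\mathbb Z_6$ is hard. Forcing evidence is equivalent to unreliability, whose exact approximation complexity is unknown [9]. Finally, our classification by observed value covers basic networks, groups and MAX, but not arbitrary repertoires over other operators.

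## Appendix

### Proofs

**Proposition 3:** *If $M$ is a $p$-group and $\Phi$ is triangular, every term is $d^2$-bounded, and any evidence on $k$ nodes is $kd^2$-separable.*

**Proof:** We show by downward induction on $j$ that every term, reduced modulo $G_j$, is $D_j$-bounded, where $D_j=|M/G_j|^2$. For $j=r$ the reduced term is constant.

Assume the claim for $j\ge1$. The maps in $\Phi$ respect congruence modulo $G_{j-1}$, so we may work in $M/G_{j-1}$. Let $A=G_j/G_{j-1}$, and fix a representative of each coset of $A$. Write each element as
$$x=\sigma(x)+\rho(x),$$
where $\sigma(x)$ is its representative and $\rho(x)\in A$. By the induction hypothesis, $\sigma(x)$ is $D_j$-bounded for every term $x$.

Triangularity gives a map $L_\varphi:A\to A$ with $\varphi(x+g)=\varphi(x)+L_\varphi(g)$ for all $x$ and all $g\in A$. Taking $x\in A$ shows that $L_\varphi$ is additive. Hence
$$\rho(\varphi(x))=L_\varphi(\rho(x))+\rho\bigl(\varphi(\sigma(x))\bigr),$$
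$$\rho(x+x')=\rho(x)+\rho(x')+\rho\bigl(\sigma(x)+\sigma(x')\bigr).$$

Apply these identities along the construction of a term $x$, distributing each $L_\varphi$ over sums. This expresses $\rho(x)$ as a sum of $A$-valued functions. Each depends on at most one coordinate, or only on $\sigma(x')$ and $\sigma(x'')$ for two terms $x',x''$. Each summand is therefore $2D_j$-bounded.

By Lemma 1, $\rho(x)$ is $2(|A|-1)D_j$-bounded, however many summands there are. Combining it with $\sigma(x)$ gives the bound
$$(2|A|-1)D_j\le|A|^2D_j=D_{j-1}.$$
This completes the induction, and $D_0=d^2$. The indicator of $A_{t,\omega}$ is a product of $k$ indicators of values of terms, so it has degree at most $kd^2$. $\Box$

**Proposition 6:** *If two distinct primes divide $|K|$, then under rETH two observations of any fixed $y\in K$ cannot be approximated within a factor of two in time $\ell^{o(\log\ell/(\log\log\ell)^2)}$.*

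**Proof:** Let $a,a'\in K$ have distinct prime orders $p,q$. Take a 3CNF formula with $m$ clauses and $n\le3m$ variables. Let $\nu(z)$ be the number of clauses violated by an assignment $z$.

*Two polynomials.* Let $p^\alpha$ and $q^\beta$ be the least powers of $p$ and $q$ exceeding $\sqrt m$. Define
$$F(z)=[\nu(z)\equiv0 \bmod p^\alpha]\in\mathbb F_p,\qquad H(z)=[\nu(z)\equiv0\bmod q^\beta]\in\mathbb F_q .$$
Since $p^\alpha q^\beta>m$, the assignment satisfies the formula exactly when $F(z)=H(z)=1$.

Each clause depends on at most three variables. By Lemma 1, both functions have degree at most $\Delta=\lceil3\max(p,q)\sqrt m\rceil$. Let $\mathcal M$ be the set of partial assignments to at most $\Delta$ variables, viewed as sets of pairs $(i,\sigma)$, and put $w=|\mathcal M|=2^{O(\sqrt m\log m)}$. The expansion in Lemma 1 gives, in time $2^{O(\sqrt m\log m)}$, coefficients with
$$F(z)=\sum_{\mu\in\mathcal M}F_\mu\,[z\text{ extends }\mu],\qquad H(z)=\sum_{\mu\in\mathcal M}H_\mu\,[z\text{ extends }\mu].$$

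*The switches.* For each variable $i$ and value $\sigma\in\{0,1\}$, create a *bank* of $2w+1$ switches. It consists of $\lambda_{i\sigma}$, together with $\eta_{i\sigma\mu}$ and $\zeta_{i\sigma\mu}$ for each $\mu\in\mathcal M$. Identifying switches with their indicators, define over $\mathbb F_p$
$$U=\prod_i\sum_\sigma\lambda_{i\sigma}\prod_\mu\zeta_{i\sigma\mu},\qquad \hat F=\sum_\mu F_\mu\prod_{(i,\sigma)\in\mu}\eta_{i\sigma\mu},$$
and over $\mathbb F_q$
$$V=\prod_i\sum_\sigma\lambda_{i\sigma}\prod_\mu\eta_{i\sigma\mu},\qquad \hat H=\sum_\mu H_\mu\prod_{(i,\sigma)\in\mu}\zeta_{i\sigma\mu}.$$
Each switch occurs at most once in the first pair of formulas and at most once in the second.

*The network.* Order the switches by $i$, and arbitrarily for equal $i$. Evaluate all four formulas in this order. For $U$ and $V$, start each of the two summands at index $i$ from the product already computed for smaller indices. For $\hat F$ and $\hat H$, keep one running product for each $\mu$.

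Each switch then multiplies at most one running value $g\in\mathbb F_p$ and at most one running value $g'\in\mathbb F_q$. Both depend only on earlier switches. Represent them as $ga$ and $g'a'$ in $K$, using $0_K$ for an absent value, and feed their sum to the switch. By the Chinese remainder theorem, two fixed integer multiples of its output recover the two products separately. All other operations are integer linear combinations.

As explained in Section 7.2, this gives an acyclic basic network with $O(nw)$ nodes that computes $Ua+Va'$ and $\hat Fa+\hat Ha'$. Observe that both equal $a+a'$, and shift both observations to the value $y$. The evidence says that $U=V=\hat F=\hat H=1$.

*Correctness.* Since $U\ne0$, each variable $i$ has a bank in which $\lambda$ and all the $\zeta$ switches transmit. Since $V\ne0$, it also has a bank in which $\lambda$ and all the $\eta$ switches transmit. The evidence therefore requires at least $B=n(2w+1)$ transmitting switches.

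Equality holds only if the two banks coincide for every $i$ and nothing else transmits. Such outcomes correspond to assignments $z$. For them, $U=V=1$, $\hat F=F(z)$ and $\hat H=H(z)$. So the evidence is possible with exactly $B$ transmitting switches if and only if the formula is satisfiable.

Choose the switch probabilities as in Lemma 2. The network has description length $\ell=2^{O(\sqrt m\log m)}$, so $(\log\ell/\log\log\ell)^2=O(m)$. An algorithm with the stated running time would decide the formula in time $2^{o(m)}$, contradicting rETH. $\Box$

**Proposition 8:** *If $M$ is a group and $\Phi$ is not triangular, deciding whether $P(e)>0$ is NP-hard with one observation.*

**Proof:** Subtraction is available in terms, because $-x=(d-1)x$. Every fixed term can be computed by a subnetwork of constant size with deterministic edges and leaks.

Call a subgroup *invariant* if every map in $\Phi$ respects congruence modulo it. Terms then respect this congruence too. Take a maximal chain of invariant subgroups from $0$ to $M$. For $\varphi\in\Phi$, put
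$$\theta(u,x)=\varphi(u+x)-\varphi(u)-\varphi(x)+\varphi(0).$$
This term vanishes if either argument is zero. Since $\Phi$ is not triangular, we can choose consecutive members $I<J$ of the chain, a map $\varphi$, and elements $c\in M$ and $g\in J$, such that $h=\theta(c,g)\notin I$. By invariance, $h\in J$ and $g\notin I$.

Let $J'$ consist of all elements $f(h)+i$, where $i\in I$ and $f$ is a one-variable term with $f(0)=0$. This is a subgroup of $J$ that contains $I$ and $h$. It is invariant: for $\varphi'\in\Phi$ and $x\in M$,
$$\varphi'(x+f(h)+i)-\varphi'(x)\equiv f'(h)\pmod I,$$
where $f'(t)=\varphi'(x+f(t))-\varphi'(x)$ is again such a term. Maximality of the chain gives $J'=J$. Hence some $f$ satisfies $f(0)=0$ and $f(h)\equiv g\pmod I$.

Put $\gamma(u,x)=f(\theta(u,x))$. This term vanishes if either argument is zero, and $\gamma(c,x)\equiv g\pmod I$ whenever $x\equiv g\pmod I$. Define $g_0=g$ and $g_j=\gamma(c,g_{j-1})$. All the $g_j$ are congruent to $g$, so none is zero.

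Now take a 3CNF formula with $m$ clauses. Represent each variable by a root $z_i$ uniform on $\{0,c\}$, and its negation by a node computing $c-z_i$. Let $u_j$ be the sum of the literals of clause $j$, each passed through a switch that transmits with probability $1/2$. Compute $x_0=g$ and $x_j=\gamma(u_j,x_{j-1})$, and observe $x_m=g_m$.

If the formula is satisfiable, then with positive probability the roots encode a satisfying assignment and exactly one true literal is transmitted in each clause. In that event every $u_j$ equals $c$, and the evidence holds. If the formula is unsatisfiable, every outcome has $u_j=0$ for some $j$. Then $x_j=\dots=x_m=0$, and so $P(e)=0$. $\Box$
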